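# Beating the Best Causal Identification Formula Can Be Easier Than Finding It

Claude

*Autonomous unpublished manuscript*

## Abstract

When several formulas identify a causal effect from different covariates, a bandit algorithm can find the one with the smallest cost-adjusted asymptotic variance. We determine what is lost, in precision and in exploration, by insisting on one formula instead of dividing the budget among several. For minimal adjustment sets of equal cost, the worst-case loss factor is one if the graph already singles out a best set, and is infinite otherwise. For adjustment and frontdoor formulas in linear Gaussian models it is at most $1+R$, where $R$ is the largest ratio of costs, and this constant is sharp. We then characterize the number of samples needed to find an allocation that is at least as good as the best formula. The usual gaps to the best arm are replaced by gaps to the best allocation. As a result, the sample complexity can stay bounded where that of best-arm identification diverges.

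## 1 Introduction

A causal graph often offers many identification formulas for one effect. They differ in what must be measured and in the precision of their estimators. Malek and Chiappa [13] treat the formulas as arms of a bandit and search for the smallest cost-adjusted asymptotic variance. Their sample complexity scales as $\sum_k\Delta_k^{-2}$, where $\Delta_k$ is the gap between formula $k$ and the best one.

These arms are related: each reveals the treatment and the outcome, and each identifies the same interventional distribution. Data bought for one formula can therefore reduce the error of another. We ask how large the price of committing to a single formula can be, and obtain three answers.

1. **A graphical dichotomy (Theorem 1).** Among minimal adjustment sets of equal cost, commitment loses nothing if the graph ranks one set above all the others. Otherwise it can lose an arbitrarily large factor. Thus the best formula can be arbitrarily inefficient precisely when data are needed to find it.
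2. **A sharp Gaussian constant (Theorem 2).** In linear Gaussian models with equal costs, the loss is at most a factor of two, whatever the number of formulas or covariates.
3. **The sample complexity of competing with the best formula (Theorems 3 and 4).** The gaps $\Delta_k$ are replaced by gaps $\Gamma_k\ge\Delta_k$ to the best allocation. We give an algorithm and a matching instance-wise lower bound. The new gaps need not vanish at a tie.

**Related Work.** The closest work is by Gupta et al. [4]. For a Gaussian graph with one confounder and one mediator, they proved that observing both together can give an unbounded gain. They also found numerical examples in which mixing two separate datasets beats both formulas, and noticed that this happens near ties. The observation that mixing can help is theirs. Our Theorem 2 gives the exact worst-case size of this gain. Their online policies [5, 6] converge to an optimal allocation as the budget grows, whereas we ask when exploration can stop with a guarantee. Mareis and Drton [14] optimize partial measurement in a frontdoor model.

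The graphical ranking of adjustment sets comes from [7, 15, 18], and the existence of a uniformly best set is studied in [16, 20]. These works compare single sets. The allocation calculus in Section 2 is classical optimal design [2], also used in multilevel Monte Carlo [17]. Our algorithm follows the explore-then-verify scheme of Karnin [10], for a problem with many correct answers [1]. An analogous advantage of mixtures over selectors is known in aggregation [9].

## 2 Dividing a Budget Among Formulas

**Arms.** There are $K\ge2$ formulas for the effect $\tau$ of $X$ on $Y$. Pulling arm $k$ costs $c_k>0$ and reveals $(X,Y,Z_k)$ for a new subject. Let $R=\max_kc_k/\min_kc_k$.

All arms identify a vector $\theta\in\mathbb R^d$ with $\tau=e^\top\theta$. Arm $k$ has an asymptotically linear estimator $\hat\theta_k$, with influence function $\Phi_k$ and covariance $C_k=\mathbb E[\Phi_k\Phi_k^\top]$. Formula $k$ has asymptotic variance $\sigma_k^2=e^\top C_ke$ and cost-adjusted variance $v_k=c_k\sigma_k^2$. For the analysis, we label the arms so that $v_1\le\dots\le v_K$.

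**Discrete Setting.** Here $X$ is binary, $Y$ takes finitely many real values, and $\tau$ is the average treatment effect. The vector $\theta$ lists the free coordinates of $P(x,y)$ and $P(y\mid\mathrm{do}(x))$. The former are estimated by frequencies. For an adjustment set $Z$, the influence function of the latter is

$$
\psi_Z=\frac{\mathbb 1\{X=x\}}{\pi_Z}\big(\mathbb 1\{Y=y\}-m_Z\big)+m_Z-P(y\mid \mathrm{do}(x)),\tag{1}
$$

where $m_Z=P(y\mid x,Z)$ and $\pi_Z=P(x\mid Z)$. We assume that $\pi_Z$ is bounded away from zero.

**Gaussian Setting.** Here the variables follow a centered linear Gaussian model, $\tau$ is the total effect, and $\theta=(\tau,\mathbb EX^2,\mathbb EXY,\mathbb EY^2)$. An adjustment arm estimates $\tau$ by least squares. A frontdoor arm uses the inner product of two least squares coefficients: that of $Z_k$ on $X$, and that of $Y$ on $Z_k$ given $X$.

**Designs.** A *design* is a probability vector $p$ on $[K]$. Given a budget $B$, it buys $p_kB/c_k$ samples from arm $k$. Any estimator $\sum_kb_k^\top\hat\theta_k$ with $\sum_kb_k=e$ is consistent for $\tau$. The smallest asymptotic variance of such an estimator is $V(p)/B$, where

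$$
V(p)=\min\Big\{\sum_{k:p_k>0}\frac{c_k\,b_k^\top C_kb_k}{p_k}\ :\ \sum_{k:p_k>0}b_k=e\Big\}.\tag{2}
$$

By Slutsky's theorem, the $b_k$ may be replaced by consistent estimates that sum to $e$. Spending everything on arm $k$ gives $V=v_k$. By Cauchy–Schwarz, $V^*=\inf_pV(p)$ satisfies

$$
\sqrt{V^*}=\inf_{\sum_kb_k=e}\ \sum_k\sqrt{c_k\,b_k^\top C_kb_k}.\tag{3}
$$

We call $\rho=v_1/V^*$ the *price of commitment*.

Except in Section 3.1, we assume that every $C_k$ is nonsingular. On the hyperplane $e^\top g=1$, define

$$
I_k(g)=g^\top C_k^{-1}g/c_k,\qquad g_k=C_ke/\sigma_k^2 .
$$

Thus $I_k(g)$ is the information per unit cost that arm $k$ gives about the direction $g$, and $g_k$ is its least favorable direction. The next proposition collects the design facts that we need. All proofs are in Appendix B.

**Proposition 1.**

(a) *We have $1/V(p)=\min_g\sum_kp_kI_k(g)$ and $1/V^*=\min_g\max_kI_k(g)$. Some optimal design uses at most $d$ arms.*

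(b) *We have $\rho=1$ if and only if $I_k(g_1)\le1/v_1$ for all $k$. Moreover,*

$$
\frac2{V^*}\ge\frac1{v_1}+\frac1{v_2}+(g_1-g_2)^\top(c_1C_1+c_2C_2)^{-1}(g_1-g_2).
$$

(c) *Suppose that the $Z_k$ are disjoint. Let the laws of the arms range over all positive distributions on finite sets, or over all nondegenerate centered Gaussians, subject only to giving the same $\theta$. On any neighborhood of the instance, every adaptive sampling rule and estimator with budget $B$ has worst-case mean squared error at least $(1-o(1))V^*/B$.*

By (b), two tied formulas are strictly suboptimal unless their least favorable directions coincide.

**Example 1.** Consider the graph with edges $X\leftarrow W\to Y$ and $X\to M\to Y$. Arm A adjusts for $W$, and arm F applies the frontdoor formula to $M$. For $0<x_F<x_A<1$, describe the joint law by $X\sim N(0,1)$ and

$$
W=\kappa X+\varepsilon_W,\qquad M=\tau X+\varepsilon_M,\qquad Y=M+W+\varepsilon_Y .
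$$

The first equation is the regression of $W$ on $X$. The errors are independent Gaussians with variances $1-x_A$, $x_F$ and $x_A-x_F$. Then

$$
\sigma_A^2=x_A+\frac{\kappa^2x_A}{1-x_A},\qquad\sigma_F^2=x_F+\frac{\tau^2(1-x_F)}{x_F}.
$$

Let $P^\circ$ be the instance $(\tau,\kappa,x_F,x_A)=(\sqrt3/2,\,2/\sqrt3,\,1/3,\,1/2)$ with unit costs. Both formulas have $v_k=11/6$, while an even split has $V\le167/144$ (Appendix B.2). Hence $\rho>3/2$.

## 3 The Price of Commitment

### 3.1 A Graphical Dichotomy

Let $\mathcal G$ be a DAG in which $Y$ is a descendant of $X$. Let $Z_1,\dots,Z_K$ be distinct inclusion-minimal sets satisfying the adjustment criterion. Covariates outside these sets need not be observable. We say that $Z_j$ *outranks* $Z_k$ if

$$
X\perp_{\mathcal G}Z_j\setminus Z_k\mid Z_k\qquad\text{and}\qquad Y\perp_{\mathcal G}Z_k\setminus Z_j\mid Z_j,X.
$$

This is the criterion of [7, 15], restated as Theorem 4 of [13]. It implies $\sigma_j^2\le\sigma_k^2$ under every law. A candidate is *maximal* if no other candidate outranks it.

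**Theorem 1.** *Consider the discrete setting.*

(a) *If some $Z_j$ outranks all other candidates, then $V^*\ge\sigma_j^2\min_kc_k$ under every law that is Markov to $\mathcal G$. Hence $\rho\le R$, and $\rho=1$ when costs are equal.*

(b) *Otherwise, at least two candidates are maximal. For any costs and any $\lambda>0$, there is a finite-valued law, Markov to $\mathcal G$, under which every design that omits a maximal candidate has $V(p)>\lambda V^*$. In particular, $\rho>\lambda$.*

In the law of part (b), treatment is assigned by a fair coin, so the loss is not caused by poor overlap. The outcome has one binary digit for each maximal candidate, and only that candidate can predict the digit.

Part (b) also rules out keeping a short list of formulas. Take $m$ disjoint backdoor paths $X\leftarrow W_i\leftarrow O_i\to Y$. Let the candidates be the sets that use $O_i$ on exactly $\lfloor m/2\rfloor$ paths and $W_i$ on the others. All $\binom m{\lfloor m/2\rfloor}$ candidates are maximal, and a single law makes each of them indispensable.

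### 3.2 Linear Gaussian Models

The Gaussian setting behaves differently.

**Theorem 2.** *For any collection of adjustment and frontdoor arms in the Gaussian setting,*

$$
\rho\le1+R.
$$

*Some optimal design uses at most three arms, and at most two if all arms are adjustment arms. For every $R\ge1$, the supremum of $\rho$ equals $1+R$ already in Example 1.*

By Proposition 1(c), when the covariate sets are disjoint, the factor $1+R$ holds against every adaptive procedure that relies only on the agreement of the formulas. With equal costs, measuring confounders and mediators on different subjects gains at most a factor of two. Measuring them on the same subjects can gain an unbounded factor [4].

## 4 Competing with the Best Formula

We now let the investigator return a design, while keeping the best formula as the benchmark.

> **Experimental Protocol**
> Given: a class of instances $\mathcal P$, costs $c_k$, a tolerance $\epsilon\ge0$, and a confidence parameter $\delta\le1/8$.
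> The investigator pulls arms adaptively, stops after $N$ samples, and returns a design $\hat p$.
> The algorithm is *$(\epsilon,\delta)$-PAC* if, throughout $\mathcal P$, it stops with $V(\hat p)>\exp(\epsilon)\,v_1$ with probability at most $\delta$.

Best-arm identification is the special case in which $\hat p$ must use one arm. We measure gaps on a logarithmic scale:

$$
\Delta_k=\log\frac{v_k}{v_1},\qquad\Gamma_k=\log\frac{v_k}{V^*}=\Delta_k+\log\rho,\qquad\gamma_k=\min\{1,\Gamma_k+\epsilon\}.
$$

We assume $\gamma_2>0$. By Proposition 1(b), this can fail only if $\epsilon=0$, $v_1=v_2$ and $g_1=g_2$ all hold.

### 4.1 Estimating the Covariances

For positive definite matrices, let $\mathrm{dist}(C,C')$ be the smallest $\beta$ with $\exp(-\beta)C\preceq C'\preceq\exp(\beta)C$. This is a metric. By (2), moving each $C_k$ in the support of $p$ by at most $\beta$ changes $\log V(p)$ by at most $\beta$.

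**Assumption 1.** There are constants $A$ and $q\ge2$ and a routine $\mathrm{Est}(k,\beta,\alpha)$ with the following property. For $\beta\le1$ and $\alpha\le1/2$, it draws at most $A\beta^{-q}\log(1/\alpha)$ new samples from arm $k$ and returns a positive definite $\hat C_k$. Throughout $\mathcal P$, we have $\mathrm{dist}(\hat C_k,C_k)\le\beta$ with probability at least $1-\alpha$.

**Lemma 1.** *Assumption 1 holds in each of the following cases.*

(a) *With $q=2$, if the law of each arm lies in a known compact set of positive finite distributions, or of nondegenerate Gaussians, on which $C_k$ is nonsingular.*

(b) *With $q=\max\{2,1/\nu\}$, if the eigenvalues of $C_k$ are bounded below and $n$ samples give an estimate $\hat\Phi_k$ with $\|\hat\Phi_k-\Phi_k\|_{L^2}=O(n^{-\nu})$ with probability at least $0.9$. Here $\Phi_k$ and $\hat\Phi_k$ are assumed uniformly bounded.*

Theorem 1 of [13] states a width that is quadratic in the nuisance error. We use only a linear bound, because plug-in variances can have first-order error. For example, take a constant propensity $\pi$ and a zero outcome regression. The score for $\mathbb E[Y\mid\mathrm{do}(1)]$ evaluated at $\hat\pi$ then has variance $\pi\,\mathbb E[Y^2\mid X=1]/\hat\pi^2$.

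### 4.2 The Algorithm

Algorithm 1 proposes a design from estimates whose cost does not depend on $\delta$. It then certifies the proposal on new data, sampling each arm only as accurately as its margin requires. Hats and tildes denote quantities computed from $\hat C_k$ and $\tilde C_k$.

> **Algorithm 1** Propose-and-Certify
>
> **for** $r=1,2,\dots$ **do**
> 1. Set $\beta=2^{-r}$ and $\alpha_r=4^{-qr}K^{-2}$. Obtain $\hat C_k=\mathrm{Est}(k,\beta,\alpha_r)$ for all $k$.
> 2. Set $l=\arg\min_k\hat v_k$ and $\hat\gamma=\min_{k\ne l}\hat\gamma_k$. If $\hat\gamma<16\beta$, go to the next round.
> 3. If $\hat\gamma_l\ge\hat\gamma/2$, let $p$ minimize $\hat V$ using at most $d$ arms, and set $\mathcal R=[K]$. Otherwise, let $p$ use only arm $l$, and set $\mathcal R=[K]\setminus\{l\}$.
> 4. Set $m_k=\max\{\hat\gamma_k,\hat\gamma\}$. Obtain $\tilde C_k=\mathrm{Est}(k,\hat\gamma/16,\delta\alpha_r)$ if $p_k>0$, and $\tilde C_k=\mathrm{Est}(k,m_k/16,\delta\alpha_r)$ otherwise.
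> 5. If $\log(\tilde v_k/\tilde V(p))+\epsilon\ge m_k/8$ for all $k\in\mathcal R$, **return** $p$.

**Theorem 3.** *Under Assumption 1, Algorithm 1 is $(\epsilon,\delta)$-PAC. With $H=\sum_{k\ge2}\gamma_k^{-q}$,*

$$
\mathbb E[N]=O\Big(AdH\log\frac1\delta+AK\gamma_2^{-q}\log\frac K{\gamma_2}\Big),
$$

*where the implicit constant depends only on $q$.*

### 4.3 Lower Bounds

A lower bound requires that the variances are not known in advance. For $L\ge1$, call arm $k$ *$L$-improvable* at $P$ if, for each $t\in(0,1/L]$, some $P^t\in\mathcal P$ leaves the laws of the other arms unchanged and satisfies

$$
\mathrm{KL}(P_k\|P_k^t)\le Lt^2,\qquad\mathrm{dist}(C_k,C_k^t)\le Lt,\qquad v_k^t\le\exp(-t)\,v_k .
$$

Here $P_k$ is the law of arm $k$. In the models of Proposition 1(c), the implicit function theorem gives such a path whenever $\sigma_k^2$ is not stationary among the laws of arm $k$ with the given $\theta$. The constant $L$ then depends on that arm's law alone, and not on the gaps.

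**Theorem 4.** *Suppose that every arm is $L$-improvable at $P$. Then every $(\epsilon,\delta)$-PAC algorithm has*

$$
\mathbb E_P[N]\ge\frac{\log(1/(4\delta))}{800L}\sum_{k\ge2:\ \gamma_k\le1/(320L^2)}\gamma_k^{-2}.
$$

*If the algorithm must return a single formula and $\Delta_2+\epsilon>0$, the same bound holds with $\Delta_k+\epsilon$ in place of $\gamma_k$.*

For $q=2$, Theorems 3 and 4 determine the coefficient of $\log(1/\delta)$, up to gap-independent constants and an additive $O(K)$ from arms with large gaps. They also separate the two tasks.

**Corollary 1.** *In Example 1 with unit costs and $\epsilon=0$, let $\mathcal P$ be any compact parameter set with $P^\circ$ in its interior. Uniformly over a neighborhood of $P^\circ$, Algorithm 1 uses $O(\log(1/\delta))$ samples in expectation. Any PAC algorithm that returns a single formula needs $\Omega(\Delta_2^{-2}\log(1/\delta))$ samples there, and $\Delta_2$ takes arbitrarily small positive values in that neighborhood.*

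The second term of Theorem 3 is also necessary, up to its logarithm.

**Proposition 2.** *For each $K\ge4$, there are costs and a compact class of Gaussian instances with the following property. For all small $\eta>0$, every $(0,\delta)$-PAC algorithm has $\mathbb E[N]=\Omega(K/\eta^2)$ at some instance with $\gamma_2=\Theta(\eta)$ and $H=O(\eta^{-2}+K)$.*

## 5 Discussion

Best-arm identification is hardest near ties, and near a tie the best formula is suboptimal unless the least favorable directions almost agree. Allowing a design as the answer can therefore save exploration and improve the final estimate.

Our results have several limits. Theorem 1 concerns minimal adjustment sets, and its construction uses a non-binary outcome. Theorem 2 concerns information shared through $\theta$, so overlapping covariates or further graphical constraints may allow larger gains. Finally, our lower bounds match Theorem 3 only when $q=2$.

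## A Background on Minimal Adjustment Sets

**Moral Graph.** The moral graph of a DAG joins two nodes if they are adjacent or have a common child. Separation in the moral graph of an ancestral set containing the variables concerned implies d-separation [12].

**Minimal Separators.** Form $\mathcal G'$ from $\mathcal G$ by keeping only $Y$ and its ancestors and then deleting the edges out of $X$. Let $\mathcal H$ be the moral graph of $\mathcal G'$. A minimal adjustment set consists of ancestors of $Y$ that are not descendants of $X$, and it is an inclusion-minimal separator of $X$ and $Y$ in $\mathcal H$ [18, 19].

Let $\mathcal Y_k$ be the component of $Y$ in $\mathcal H-Z_k$. By minimality, $Z_k$ is exactly the set of outside neighbors of $\mathcal Y_k$. Also, $\mathcal Y_j\subseteq\mathcal Y_k$ if and only if $Z_k\cap\mathcal Y_j=\emptyset$.

## B Delayed Proofs

### B.1 Proofs from Section 2

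*Proof of Proposition 1.* (a) Let $M_k=C_k^{-1}/c_k$. Solving the quadratic program (2) gives $V(p)=e^\top(\sum_kp_kM_k)^{-1}e$, whose reciprocal is $\min_g\sum_kp_kI_k(g)$. This is at most $\min_g\max_kI_k(g)$.

Let $g^*$ attain the last minimum. Within the $(d-1)$-dimensional hyperplane, zero is a convex combination of the gradients of the $I_k$ that are maximal at $g^*$. By Carathéodory's theorem, at most $d$ weights $p_k$ need be positive. For these weights, $g^*$ minimizes $\sum_kp_kI_k$, which gives equality.

(b) On the hyperplane,

$$
I_k(g)=1/v_k+\|g-g_k\|_{M_k}^2.\tag{4}
$$

So $\max_kI_k(g)\le1/v_1$ is possible only at $g=g_1$, which proves the criterion. For the inequality, take $p_1=p_2=1/2$ and minimize the sum of the two quadratics over all of $\mathbb R^d$.

(c) Since $C_k$ is nonsingular, the map from the law of arm $k$ to $\theta$ is a submersion. There is therefore a smooth curve of laws with parameter $\theta+tg^*$ and score $g^{*\top}C_k^{-1}\Phi_k$ at $t=0$. These curves share the law of $(X,Y)$, so they are margins of a joint law.

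The Fisher information of arm $k$ at $t=0$ is $c_kI_k(g^*)\le c_k/V^*$. Given $\zeta>0$, it is at most $(1+\zeta)c_k/V^*$ on a small interval. Scores of successive samples are martingale differences, so any adaptive experiment of cost at most $B$ has information at most $(1+\zeta)B/V^*$ on that interval. Since $\tau$ moves at unit speed, the van Trees inequality [3] with a fixed smooth prior gives Bayes risk at least $((1+\zeta)B/V^*+O(1))^{-1}$. As $\zeta$ is arbitrary, the claim follows. ∎

### B.2 Proofs from Section 3

**Lemma 2.** *Let $h\ne0$ be a square-integrable function of all the variables. If $\mathbb E[h\Phi_k]=g$ for every $k$ in the support of $p$, then $V(p)\ge(e^\top g)^2\min_kc_k/\mathbb E[h^2]$.*

*Proof.* If $\sum_kb_k=e$, then two applications of Cauchy–Schwarz give

$$
|e^\top g|=\Big|\sum_k\mathbb E[h\,b_k^\top\Phi_k]\Big|\le\|h\|_2\Big(\sum_k\frac{b_k^\top C_kb_k}{p_k}\Big)^{1/2}.\qquad∎
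$$

Part (a) of the next lemma is essentially the separator ordering of [18].

**Lemma 3.**

(a) *If $Z_k\cap\mathcal Y_j=\emptyset$, then $Z_j$ outranks $Z_k$.*

(b) *Otherwise, there are finite-valued structural equations for the nodes other than $X$ and $Y$, using neither $X$ nor $Y$, and a fair bit $\xi$ with three properties. It is a function of $Z_k$, it is a function of the parents of $Y$ other than $X$, and it is independent of $Z_j$.*

*Proof.* (a) We have $\mathcal Y_j\subseteq\mathcal Y_k$. Every node of $Z_j\setminus Z_k$ is adjacent to $\mathcal Y_j$ and hence lies in $\mathcal Y_k$. Thus $Z_k$ separates it from $X$ in $\mathcal H$. The ancestors of $\{X\}\cup Z_j\cup Z_k$ include no child of $X$, so their moral graph is a subgraph of $\mathcal H$. This proves the first d-separation.

The moral graph of the ancestors of $Y$ in $\mathcal G$ differs from $\mathcal H$ only in edges at $X$. Deleting $Z_j\cup\{X\}$ from it therefore leaves $\mathcal Y_j$ as the component of $Y$. This proves the second d-separation.

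(b) Choose a path $Y=u_0,u_1,\dots,u_m$ in $\mathcal Y_j$ whose only node in $Z_k$ is $u_m$. Since $Y$ has no children in $\mathcal G'$, the node $u_1$ is a parent of $Y$. Let $u_1,\dots,u_m$ generate independent fair bits $\omega_1,\dots,\omega_m$.

For $2\le i\le m$, either one of $u_{i-1},u_i$ is a child of the other in $\mathcal G'$, or they have a common child. Call this child $w_i$. It can compute $\chi_i=\omega_{i-1}\oplus\omega_i$, where $\oplus$ is addition modulo two.

There is a directed path in $\mathcal G'$ from $w_i$ to $X$ or to $Y$. If it ends at $X$, it meets $Z_k$, since otherwise $u_0,\dots,u_{i-1},w_i,\dots,X$ would avoid that separator. Copy $\chi_i$ along this path until it first reaches $Z_k\cup\{Y\}$. Let $T$ be the set of indices $i$ for which it reaches $Y$. Each node other than $X$ and $Y$ takes as its value the tuple of bits that it generates, computes or copies. Define

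$$
\xi=\omega_1\oplus\bigoplus_{i\in T}\chi_i=\omega_m\oplus\bigoplus_{i\notin T}\chi_i .
$$

The first expression is available from the parents of $Y$, and the second from $Z_k$. No $u_i$ lies in $Z_j$, so $Z_j$ is a function of $(\chi_2,\dots,\chi_m)$. Since $\omega_1$ is independent of this vector, $\xi$ is a fair bit independent of $Z_j$. ∎

In case (b), setting $Y=\xi$ and letting $X$ be an independent coin shows that $Z_j$ does not outrank $Z_k$. Outranking is therefore the partial order $\mathcal Y_j\subseteq\mathcal Y_k$.

*Proof of Theorem 1.* (a) We apply Lemma 2 with $h=e^\top\Phi_j$. Since $e^\top\mathbb E[h\Phi_j]=\mathbb E[h^2]=\sigma_j^2$, it suffices to show that $\mathbb E[h\Phi_k]=\mathbb E[h\Phi_j]$ for all $k$. The observational coordinates of $\Phi_k$ do not depend on $k$. For an interventional coordinate, we pass through $U=Z_j\cup Z_k$, as in [15].

Write $J=\mathbb 1\{X=x\}$ and $f=\mathbb 1\{Y=y\}$. Outranking gives $\pi_U=\pi_{Z_k}$ and $m_U=m_{Z_j}$. By (1),

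$$
\psi_{Z_k}-\psi_{Z_j}=\Big(\frac J{\pi_U}-1\Big)(m_U-m_{Z_k})+\Big(\frac J{\pi_U}-\frac J{\pi_{Z_j}}\Big)(f-m_U).
$$

Also $h=h_1+h_2$, where $h_2$ is a function of $Z_j$ and $h_1=w(X,Z_j)(Y-\mathbb E[Y\mid X,Z_j])$ for some function $w$. The term $h_1$ has mean zero given $(X,U)$.

The first summand is a function of $(X,U)$ with mean zero given $U$, so it is orthogonal to $h_1$ and $h_2$. The second has mean zero given $(X,U)$, so it is orthogonal to $h_2$. Its product with $h_1$ has conditional expectation, given $(X,U)$, equal to a function of $Z_j$ times $J/\pi_U-J/\pi_{Z_j}$. This has mean zero given $Z_j$, which completes the proof of (a).

(b) A finite partial order without a greatest element has at least two maximal elements. Let $\mathcal M$ index the maximal candidates. For each $k\in\mathcal M$ and $j\ne k$, take an independent copy of the construction in Lemma 3(b), with bit $\xi_{kj}$. Each node holds the tuple of its values in all copies.

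The bits $\xi_k=\bigoplus_{j\ne k}\xi_{kj}$ are independent and fair. Each $\xi_k$ is a function of $Z_k$ and is independent of each $Z_j$ with $j\ne k$. Let $X$ be an independent fair coin. Obtain $Y_k$ by flipping $\xi_k$ independently with probability $\eta$, and set $Y=\sum_{k\in\mathcal M}2^kY_k$. This law is Markov to $\mathcal G$.

The effect $\tau_k$ of $X$ on the digit $Y_k$ is linear in $\theta$, and $\tau=\sum_k2^k\tau_k$. Arm $k$ estimates $\tau_k$ with influence function $2(2X-1)(Y_k-\mathbb E[Y_k\mid Z_k])$, whose variance is $4\eta(1-\eta)$. By (3), $V^*=O(\eta)$.

Now suppose that $p_k=0$ for some $k\in\mathcal M$, and take $h=(2X-1)(2Y_k-1)$. For $j\ne k$, independence of $Y_k$ and $Z_j$ gives

$$
\mathbb E[h\psi_{Z_j}]=(2x-1)\,\mathbb E[f\,(2Y_k-1)],
$$

which does not depend on $j$. Lemma 2 therefore applies, with $\mathbb E[h^2]=1$ and $e^\top g=2\,\mathbb E[Y(2Y_k-1)]=2^k$. It gives $V(p)\ge\min_jc_j$. Taking $\eta$ small proves the claim. ∎

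*Proof of Theorem 2.* Let $U=Y-bX$ be the residual of $Y$ on $X$. Rescale so that $X$ and $U$ have unit variance, which leaves $\rho$ unchanged. After a linear change of coordinates, the three moments in $\theta$ have the orthonormal influence functions

$$
S=\big(XU,\ (U^2-1)/\sqrt2,\ (X^2-1)/\sqrt2\big).
$$

Fix an arm $k$ and drop its index. Put $\phi=e^\top\Phi$, $a=\mathbb E[\phi S]$ and $r^2=\sigma^2-\|a\|^2>0$. For $g=(1,z)$, block inversion gives

$$
c_kI_k(g)=\|z\|^2+(1-a^\top z)^2/r^2.\tag{5}
$$

**A common form.** For both kinds of arm, $\phi=XT+FG$ with the following Gaussian variables.

- For an adjustment arm, $T=G$ is the residual of $Y$ on $(X,Z)$. If $\tilde X$ is the residual of $X$ on $Z$, then $F=\tilde X/\mathrm{var}(\tilde X)-X$.
- For a frontdoor arm, write the regression of $Z$ on $X$ as $Z=\alpha X+\tilde Z$. Then $T=\mathbb E[U\mid\tilde Z]$, $G=U-T$ and $F=\alpha^\top\mathrm{cov}(\tilde Z)^{-1}\tilde Z$.

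In both cases $(T,F,G,U)$ is independent of $X$, and $F$ is independent of $G$. Moreover, $x:=\mathrm{var}(T)=\mathrm{cov}(T,U)$ lies in $[0,1]$, and $\mathrm{corr}(G,U)^2$ equals $x$ or $1-x$. With $D=\mathrm{var}(F)\,\mathrm{var}(G)$, the Gaussian moment formula gives

$$
\sigma^2=x+D,\qquad a=\big(x,\ \sqrt2\,\mathrm{cov}(F,U)\,\mathrm{cov}(G,U),\ 0\big).\tag{6}
$$

The squared correlations of $U$ with $F$ and $G$ sum to at most one. Hence $a_2^2\le2Dx(1-x)$. Writing $Q=x^2+(1-x)^2$, we obtain

$$
r^2\ge x(1-x)+DQ=\sigma^2Q+x^2(1-2x).\tag{7}
$$

**One direction for all arms.** Let $\sigma_*=\min_k\sigma_k$ and $y=\min\{1,\sigma_*^{-2}\}$, and take $z=(y,0,0)$. We claim that every arm satisfies

$$
y^2+(1-xy)^2/r^2\le\sigma_*^{-2}+\sigma^{-2}.\tag{8}
$$

If $\sigma_*\le1$, then $y=1$. By (7), $r^2\ge(1-x)^2(x+D)=(1-x)^2\sigma^2$, which gives (8).

If $\sigma_*>1$, then $\sigma^{-2}\le y=\sigma_*^{-2}$. Let $E=\min\{0,x^2(1-2x)\}$, so that $-x^2\le E\le0$. By (7), $r^2/\sigma^2\ge Q+yE$. The quadratic

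$$
y\mapsto(2-y)(Q+yE)-(1-xy)^2
$$

has leading coefficient $-E-x^2\le0$. Its values at $0$ and $1$ are $(1-2x)^2$ and $x^2+E$, so it is nonnegative on $[0,1]$. Therefore

$$
(1-xy)^2/r^2\le(2-y)\sigma^{-2}\le\sigma^{-2}+y(1-y),
$$

which is (8).

Since $c_k\sigma_*^2\ge v_1/R$, (5) and (8) give $I_k(g)\le(R+1)/v_1$ for every $k$. Proposition 1(a) now yields $\rho\le1+R$.

**Number of arms.** By (6), all vectors $a$ lie in a plane. For adjustment arms $\mathrm{cov}(F,U)=\tau-b$, so their vectors $a=x\,(1,\sqrt2(\tau-b),0)$ lie on a line. Projecting $z$ onto the span of the vectors $a$ cannot increase (5). The Carathéodory argument of Proposition 1(a) thus applies in dimension two, or in dimension one.

**Sharpness.** In Example 1, take $\kappa=0$, $x_F=\eta$, $x_A=1-\eta$, $\tau^2=R\eta$, $c_A=R$ and $c_F=1$. As $\eta\to0$, both cost-adjusted variances tend to $R$. With $w=R/(1+R)$, choose

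$$
b_A^\top\Phi_A=w(\phi_A-XU)=-wX\varepsilon_W,\qquad b_F^\top\Phi_F=(1-w)\phi_F+wXU .
$$

Then $b_A+b_F=e$. The two variances tend to $0$ and $(1-w)^2R+w^2=R/(1+R)$. By (3) and the upper bound, $\rho\to1+R$. ∎

*Calculation for Example 1.* At $P^\circ$, (6) gives $a_A=(1/2,-\sqrt{2/3},0)$ and $a_F=(1/3,\sqrt{2/3},0)$. Hence $r_A^2=11/12$ and $r_F^2=19/18$. Let $\bar a=(5/12,0,0)$ be the average of the two vectors. Choosing $b_k^\top\Phi_k=\frac12(\phi_k+(\bar a-a_k)^\top S)$ in (2) gives

$$
V(\tfrac12,\tfrac12)\le(r_A^2+r_F^2)/2+\|\bar a\|^2=167/144.
$$

### B.3 Proofs from Section 4

*Proof of Lemma 1.* In (a), $C_k$ is a smooth function of the cell probabilities or second moments. On the compact set it is Lipschitz, with eigenvalues bounded below. We evaluate it at the point of that set nearest to the empirical frequencies or moments. In (b), we average $\hat\Phi_k\hat\Phi_k^\top$ over $n$ further samples, and use the identity matrix if the average is singular.

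In both cases, Chebyshev's inequality shows that $O(\beta^{-q})$ samples give distance at most $\beta/3$ with probability at least $0.8$. Following [8], take $O(\log(1/\alpha))$ independent copies. Return one that is within $2\beta/3$ of more than half of them, or any copy if there is none. By Hoeffding's inequality, a majority are within $\beta/3$ of $C_k$ with probability at least $1-\alpha$. The triangle inequality completes the proof. ∎

*Proof of Theorem 3.* Call a step *accurate* if all its calls to Est attain their requested accuracy. Given the past, steps 1 and 4 of round $r$ are inaccurate with probability at most $K\alpha_r$ and $K\delta\alpha_r$, respectively.

**Correctness.** If step 4 is accurate, the left side of the test in step 5 has error at most $m_k/16+\hat\gamma/16\le m_k/8$. Passing the test then implies $V(p)\le\exp(\epsilon)v_k$ for all $k\in\mathcal R$. If $l\notin\mathcal R$, we also have $V(p)=v_l$. The probability of an error is therefore at most $\sum_rK\delta\alpha_r\le\delta$.

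**Acceptance.** Every proposal satisfies

$$
\log(\hat v_k/\hat V(p))+\epsilon\ge m_k/2\qquad\text{for all }k\in\mathcal R.
$$

In the first branch of step 3, the left side is at least $\hat\gamma_k\ge m_k/2$. In the second branch, $\hat\gamma_l<\hat\gamma/2\le1/2$, so $\log(\hat v_l/\hat V^*)<\hat\gamma/2$. The left side is then at least $\hat\gamma_k-\hat\gamma/2\ge m_k/2$.

If steps 1 and 4 are both accurate, the tested margin is at least $m_k/2-2\beta-m_k/8\ge m_k/4$. The algorithm then stops.

When step 1 is accurate, $|\hat\gamma_k-\gamma_k|\le2\beta$ for all $k$. Since $\hat\gamma$ is the second smallest $\hat\gamma_k$, we also have $|\hat\gamma-\gamma_2|\le2\beta$. Let $r_0$ be the first $r$ with $18\cdot2^{-r}\le\gamma_2$. For $r\ge r_0$, an accurate step 1 leads to a proposal. Round $r+1$ is therefore reached with probability at most $2K\alpha_r$.

**Samples not involving $\delta$.** Write $\log(1/(\delta\alpha_r))=\log(1/\alpha_r)+\log(1/\delta)$. Every accuracy requested in round $r$ is at least $2^{-r}$, so the terms with $\log(1/\alpha_r)$ total at most $2AK2^{qr}\log(1/\alpha_r)$. Rounds up to $r_0$ contribute $O(AK\gamma_2^{-q}\log(K/\gamma_2))$. Later rounds contribute $O(A\log K)$ in expectation.

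**Samples involving $\delta$.** Rounds with an inaccurate step 1 contribute, in expectation, at most

$$
\sum_rK\alpha_r\cdot AK2^{qr}\log(1/\delta)\le A\log(1/\delta).
$$

A proposal made after an accurate step 1 has $m_k\ge\frac89\max\{\gamma_k,\gamma_2\}$ and $\hat\gamma\ge\frac89\gamma_2$. It contributes at most $18^qA(d+2)H\log(1/\delta)$. Each such proposal ends the run with conditional probability at least $1/2$, so their expected number is at most two. Adding these bounds and using $H\ge1$ proves the theorem. ∎

The remaining proofs use the change-of-measure inequality of [11, Lemma 1]. Suppose that $P$ and $P'$ differ only in arm $k$, which is pulled $N_k$ times up to a stopping time. For any event $\mathcal E$ determined by that time,

$$
\mathbb E_P[N_k]\,\mathrm{KL}(P_k\|P'_k)\ge\mathrm{kl}\big(P(\mathcal E),P'(\mathcal E)\big),\tag{9}
$$

where kl is the binary relative entropy. We apply it at the bounded times $\min\{N,n\}$, letting $n\to\infty$ when needed.

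*Proof of Theorem 4.* Rescale the costs so that $V^*=1$. By Proposition 1(a), some $g^*$ has $I_j(g^*)\le1$ for all $j$. Fix an arm $k$ and a number $\gamma>0$ with $\Gamma_k+\epsilon\le\gamma\le1/(320L^2)$. Set $t=20\gamma$, and use primes for the instance $P^t$ that improves arm $k$.

**Claim.** *Under $P^t$, every design with $p_k\le1/2$ is an incorrect answer.*

Let $M=C_k^{-1}/c_k$, and define $M'$ likewise. By (4), $\|g^*-g_k\|_M^2\le1-1/v_k\le\gamma$. Since $Lt\le1/16$, this gives $\|g^*-g_k\|_{M'}^2\le2\gamma$.

The vector $u=g_k-g'_k$ satisfies $e^\top u=0$, so $u^\top Mg_k=u^\top M'g'_k=0$. Consequently,

$$
\|u\|_{M'}^2=u^\top(M'-M)g_k\le(\exp(Lt)-1)\|u\|_M\|g_k\|_M .
$$

As $\|g_k\|_M\le1$ and $\|u\|_M\le\exp(Lt/2)\|u\|_{M'}$, we get $\|u\|_{M'}\le2Lt$. Applying (4) under $P^t$,

$$
I'_k(g^*)\le1/v'_k+4\gamma+8L^2t^2\le1/v'_k+14\gamma .
$$

Also $v'_k\le\exp(-19\gamma)<1$. If $p_k\le1/2$, evaluating Proposition 1(a) at $g^*$ gives

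$$
\frac{v'_k}{V'(p)}\le\frac{1+(1+14\gamma)v'_k}2\le\frac{1+\exp(-5\gamma)}2<\exp(-\gamma)\le\exp(-\epsilon).
$$

This proves the claim.

We may assume that $\mathbb E_P[N]<\infty$. The events $\{\hat p_k>1/2\}$ are disjoint, so $P(\hat p_k\le1/2)\ge1/2$ for all but at most one $k$. For such a $k$, use $\gamma=\max\{\gamma_k,\gamma_2\}$ whenever this is at most $1/(320L^2)$. The claim and (9) give

$$
400L\gamma^2\,\mathbb E_P[N_k]\ge\mathrm{kl}(1/2,\delta)\ge\tfrac12\log(1/(4\delta)).
$$

Now sum over these $k$. Arms 1 and 2 share the largest value of $\gamma^{-2}$, so omitting any one arm leaves at least the sum in the theorem.

If a single formula must be returned, use $\gamma=\max\{\Delta_k,\Delta_2\}+\epsilon$. Then $v'_k<\exp(-\epsilon)v_1$, so every formula other than $k$ is incorrect under $P^t$. The rest of the argument is unchanged. ∎

*Proof of Corollary 1.* By (7), both covariance matrices are nonsingular throughout $\mathcal P$, so Lemma 1(a) applies. By continuity, $\Gamma_2\ge\log(3/2)$ near $P^\circ$. Theorem 3 gives the upper bound.

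Changing $x_A$ affects only arm A, and changing $x_F$ affects only arm F. At $P^\circ$ we have $\partial\sigma_A^2/\partial x_A>0$ and $\partial\sigma_F^2/\partial x_F=1-\tau^2/x_F^2\ne0$. Hence $\Delta_2$ takes arbitrarily small positive values nearby, and both arms are $L$-improvable with one constant $L$ on a neighborhood. Shrinking this neighborhood if necessary, Theorem 4 gives the lower bound. ∎

*Proof of Proposition 2.* Let $X$ and $Y$ be independent standard Gaussians. Each $Z_k$ consists of two independent noisy measurements, one of the exogenous cause of $X$ and one of the exogenous cause of $Y$. Thus $Z_k$ is an adjustment set. Write $s_k=\mathrm{var}(X\mid Z_k)$ and $x_k=\mathrm{var}(Y\mid Z_k)$.

Then $\sigma_k^2=x_k/s_k$ and $a_k=(x_k,0,0)$. Only directions $z=(y,0,0)$ matter, and (5) becomes

$$
c_kI_k(y)=\frac{s_k}{x_k}+\frac{(y-s_k)^2}{1-s_kx_k}.
$$

Set $(s_k,c_k)=(1/2,1)$ for $k=1,2$, $(3/4,8/5)$ for $k=3$, and $(1/4,4/7)$ for $k\ge4$. The class consists of all choices $x_k\in[1/4,3/4]$.

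Let $P^0$ have every $x_k=1/2$. Then $I_k(1/2)=1$ for all $k$, so $V^*=v_1=v_2=1$, while the other $v_k$ are at least $16/15$. Apply the claim in the proof of Theorem 4 to arms 1 and 2, and let $\gamma\to0$. Every design has $p_1\le1/2$ or $p_2\le1/2$, so $P^0(N\le n)\le2\delta\le1/4$ for every $n$.

For $j\ge4$, obtain $P^j$ by lowering $x_j$ to $1/2-\eta$. At $y=1/2$, the convex function $I_j$ has value $1+\Theta(\eta)$ and positive slope, while $I_3$ has value $1$ and negative slope. Hence $1/V^*=1+\Theta(\eta)$. It follows that $\gamma_2=\Theta(\eta)$ and $H=O(\eta^{-2}+K)$.

Let $n=\lceil2\max_{j\ge4}\mathbb E_{P^j}[N]\rceil$, which we may assume finite. By Markov's inequality, $P^j(N\le n)\ge1/2$ for every $j\ge4$. Under $P^0$, some such arm $j$ is pulled at most $n/(K-3)$ times in expectation among the first $n$ samples. Its divergence between $P^0$ and $P^j$ is $O(\eta^2)$. By (9),

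$$
\frac n{K-3}\,O(\eta^2)\ge\mathrm{kl}(1/4,1/2).
$$

Thus $n=\Omega(K/\eta^2)$. ∎
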